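\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\DeclareMathOperator*{\ave}{ave}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{Sharp outlier thresholds for stability inference in a Gaussian spatial unilateral autoregressive model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian process $X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\varepsilon_{k,\ell}$ is observed on a triangle of side $2n$ after an adversary has replaced $K$ of its values. The coefficients have known signs and are bounded away from zero, and $\varrho:=|\alpha|+|\beta|\in[1/2,1]$. The local minimax rates for $\varrho$ and $\alpha$ are determined for all $K$ up to a small multiple of $n^2$. In the unstable case $\varrho=1$ they are $n^{-5/4}+Kn^{-3}$ and $n^{-1}+K^{1/3}n^{-4/3}+Kn^{-5/2}$, respectively. The normal limit with scaling factor $n^{5/4}$, found by Baran, Pap and Sikolya for clean data, can be retained near $\varrho=1$ against every adversary if and only if $K=o(n^{7/4})$. If the outliers are placed at random, the rate $n^{5/4}$ survives a small fixed proportion of them.
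\end{abstract}

\section{Introduction}

Let $\{X_{k,\ell}:k+\ell\ge0\}$ be the spatial unilateral autoregression
\begin{equation}\label{model}
X_{k,\ell}=\begin{cases}\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\varepsilon_{k,\ell},&k+\ell\ge1,\\0,&k+\ell=0,\end{cases}
\end{equation}
with independent standard normal errors. Denote by $X$ its restriction to
\[
T_n:=\{(k,\ell)\in\mathbb Z^2:k+\ell\ge1,\ k\le n,\ \ell\le n\}.
\]
The model is stable if $\varrho:=|\alpha|+|\beta|<1$ and unstable if $\varrho=1$.

The growth of the variances was found by Paulauskas (2007). Baran, Pap and van Zuijlen (2007) showed that the least squares estimator (LSE) of $(\alpha,\beta)$ converges at rate $n$, and Baran and Pap (2009) treated nearly unstable stationary models. Baran, Pap and Sikolya (2012) discovered that $\varrho$ can be estimated faster. If $\varrho=1$, $\alpha\beta\ne0$ and the signs are known, then its LSE satisfies
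\begin{equation}\label{bps}
n^{5/4}(\widehat\varrho_{T_n}-1)\distr\mathcal N(0,\psi_\alpha),\qquad
\psi_\alpha:=\frac{15\sqrt{\pi|\alpha|(1-|\alpha|)}}{2^{9/2}}.
\end{equation}

We ask how far these results extend to data containing gross errors. The LSE itself tolerates none, since the single value $X_{n,n}$ can move it arbitrarily far. The question is what the best estimator can do. Let $\dH$ be the Hamming distance on $\mathbb R^{T_n}$. A \emph{$K$-contamination} is any random array $Y$ with $\dH(X,Y)\le K$. Both the positions and the values of the outliers may depend on $X$. This is the replacement model of Donoho and Huber (1983).

For independent Gaussian samples, the optimal error is the error for clean data plus the proportion of outliers; see Chen, Gao and Ren (2018) and Diakonikolas and Kane (2023). Robust estimators for stationary planar autoregressions were studied by Kashyap and Eom (1988) and Ojeda, Vallejos and Lucini (2002). Franses and Haldrup (1994) and Lucas (1995) considered outliers in unit root tests for time series. We know of no earlier minimax result for a contaminated spatial autoregression at or near the boundary of stability.

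We take the signs as known. Multiplying $X_{k,\ell}$ by $\mathrm{sign}(\alpha)^k\mathrm{sign}(\beta)^\ell$ makes both coefficients positive and preserves $\dH$. We may therefore write
\[
\alpha=\varrho p,\qquad\beta=\varrho q,\qquad q:=1-p,\qquad
\theta:=(\varrho,p)\in\Theta:=[1/2,1]\times\Pi,
\]
where $\Pi:=[p_0,1-p_0]$ and $p_0\in(0,1/2)$ is fixed. Throughout, $n\ge8$ and $1\le K\le n^2$. Positive constants $c,C$ depend only on $p_0$ and may change from line to line. Put
\[
\kappa:=K/n^2,\qquad N:=(1-\varrho+1/n)^{-1}\in[1,n],
\]
\[
r_0:=\frac1{nN^{1/4}}+\frac\kappa N,\qquad
r_1:=\frac1n+\frac{\kappa^{1/3}}{n^{2/3}}+\frac\kappa{N^{1/2}}.
\]

\begin{Thm}\label{main}
\textup{(i)} For all $\theta,\theta'\in\Theta$ and every Borel set $A\subset\mathbb R^{T_n}$ there is a $K$-contamination $Y$ with
\begin{equation}\label{two}
\PP_{\theta'}(Y\in A)\ge\PP_\theta(X\in A)-C\Big(\frac{|\varrho'-\varrho|}{r_0}+\frac{|p'-p|}{r_1}\Big),
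\end{equation}
where $r_0,r_1$ are evaluated at $\theta$. Consequently, for every $\theta\in\Theta$ and every estimator $\widehat\varrho$ there are $\theta'\in\Theta$ with $p'=p$, $|\varrho'-\varrho|\le2cr_0$, and a $K$-contamination $Y$ such that
\[
\PP_{\theta'}\big(|\widehat\varrho(Y)-\varrho'|\ge cr_0\big)\ge1/3.
\]
The same holds for estimators of $\alpha$, with $r_1$ in place of $r_0$, $\varrho'=\varrho$ and $|\alpha'-\alpha|\le2cr_1$.

\textup{(ii)} There are $\kappa_0\in(0,1]$, depending only on $p_0$, and estimators $\widehat\varrho$, $\widehat p$ such that
\[
\widehat\varrho(Y)-\varrho=O_\PP(r_0),\qquad\widehat p(Y)-p=O_\PP(r_1),\qquad
\widehat\varrho(Y)\widehat p(Y)-\alpha=O_\PP(r_1)
\]
as $n\to\infty$, uniformly over $\theta\in\Theta$, $K\le\kappa_0n^2$ and all $K$-contaminations. The estimator $\widehat p$ uses $K$, but $\widehat\varrho$ does not.
\end{Thm}

For fixed $\varrho<1$ both rates have the familiar order $n^{-1}+\kappa$. For $\varrho=1$ the optimal errors are as follows.
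\[
\begin{array}{c|ccc}
&K\le n&n\le K\le n^{7/4}&n^{7/4}\le K\le\kappa_0n^2\\\hline
\varrho&n^{-5/4}&n^{-5/4}&Kn^{-3}\\
\alpha&n^{-1}&K^{1/3}n^{-4/3}&Kn^{-5/2}
\end{array}
\]
Thus the coefficients keep their rate up to $n$ outliers, while the stability parameter keeps its rate up to $n^{7/4}$. The latter threshold is also exact for the limit law.

\begin{Thm}\label{law}
Let $1\le K_n\le n^2$. The following statements are equivalent.

\textup{(a)} $K_n=o(n^{7/4})$.

\textup{(b)} There are estimators $\check\varrho_n$ such that
\[
n^{5/4}\big(\check\varrho_n(Y)-\varrho_n\big)\distr\mathcal N(0,\psi_p)
\]
under $(\varrho_n,p)$, for every $p\in\Pi$, every sequence $\varrho_n\le1$ with $n(1-\varrho_n)\to0$, and every sequence of $K_n$-contaminations.
\end{Thm}

The threshold depends on the adversary's freedom to choose positions.

\begin{Thm}\label{random}
Let $\mathcal O\subset T_n$ be independent of $X$ and contain each site independently with probability at most $\kappa_0/4$. Let $Y=X$ outside $\mathcal O$, and let the values of $Y$ on $\mathcal O$ depend arbitrarily on $X$ and $\mathcal O$. There is an estimator with $\widetilde\varrho(Y)-\varrho=O_\PP(n^{-5/4})$, uniformly over all such $Y$, $p\in\Pi$ and $1-1/n\le\varrho\le1$.
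\end{Thm}

The impossibility statements apply to any class of error laws containing the normal law, in particular to the class of Baran, Pap and Sikolya (2012). The estimators are analysed for normal errors only.

The exponents have a simple heuristic explanation. The triangle contains about $n^2m^{-3/2}$ cells of length $m\le N$ in the direction $(p,q)$ and of width $\sqrt m$. A bounded statistic at this scale has error $m^{3/4}/n+\kappa$. Its sensitivity is $m$ to $\varrho$ and $\sqrt m$ to $p$. The best choice of $m$ gives $r_0$ and $r_1$.

Theorem \ref{main} will be deduced from three propositions.

\begin{Pro}\label{info}
Let $F:\mathbb R^{T_n}\to[0,1]$ be a Borel function with $|F(x)-F(y)|\le2\dH(x,y)/K$. Then, on $\Theta$,
\[
|\partial_\varrho\E_\theta F(X)|\le C/r_0,\qquad|\partial_p\E_\theta F(X)|\le C/r_1.
\]
\end{Pro}

This is an inequality of Cram\'er--Rao type. Comparing laws in Hamming distance through information quantities is the subject of Marton (1996). Bounding the correlation with the score by resampling one of several independent observations is the score attack of Cai, Wang and Zhang (2023). Here the observations are strongly dependent, and the main step is to split the score over cells of all scales so that each piece is conditionally centred.

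\begin{Pro}\label{pest}
There are $\Pi$-valued estimators $\widehat p_i$, $1\le4^i\le n/8$, not depending on $K$, with the following property. If $\kappa\le c$, then with probability at least $1-Cn^{-1/4}$ every $K$-contamination satisfies
\[
|\widehat p_i(Y)-p|\le2^{-i}(C\kappa+\Xi_i)\qquad\text{whenever }4^i\le N\wedge(n/8).
\]
Here $\Xi_i\ge0$ depends only on $X$ and $\theta$, and $\E\Xi_i\le C2^{3i/2}/n$.
\end{Pro}

Let $R:=\{(k,\ell):n/2\le k+\ell\le3n/4,\ n/4\le k\le n/2\}$, and let $\ave$ denote an arithmetic mean.

\begin{Pro}\label{rest}
There is a measurable map $\varrho^*:\mathbb R^R\times\Pi\to[1/2,1]$ such that for any random array $Y$, any $\Pi$-valued random variable $\widetilde p$ and $0<\eta\le1/2$,
\[
\PP\big(|\varrho^*(Y,\widetilde p)-\varrho|>\eta/N\big)\le\PP(\Delta>c\eta)+\frac{CN^{3/2}}{n^2\eta^2},
\]
where $\Delta:=|\widetilde p-p|+\ave_{z\in R}\big(1\wedge N^{-1/4}|Y_z-X_z|\big)$.
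\end{Pro}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Replace $A$ by a $\sigma$-compact subset differing from it by a Lebesgue null set. Then $\dH(\cdot,A)$ is Borel, and there is a Borel map that moves $x$ into $A$ by at most $K$ changes if $\dH(x,A)\le K$ and fixes $x$ otherwise. Let $Y$ be the image of $X$ under this map. The function
\begin{equation}\label{F}
F(x):=\big(1-2\dH(x,A)/K\big)^+
\end{equation}
satisfies $\PP(X\in A)\le\E F(X)\le\PP(Y\in A)$ for all parameters.

If $|\varrho'-\varrho|\le1/(2N)$, integrate the bounds of Proposition \ref{info} from $\theta$ to $\theta'$. Along the way $N$ changes by at most a factor $2$, so \eqref{two} follows. Otherwise \eqref{two} is trivial for $C\ge4$, since $r_0\le2/N$.

Now take $A=\{|\widehat\varrho-\varrho|<cr_0\}$ and $\theta'\in\Theta$ with $p'=p$ and $|\varrho'-\varrho|=2cr_0$, where $c$ is small. Either $\PP_\theta(X\notin A)\ge1/3$, or $\PP_{\theta'}(Y\in A)\ge1/3$ by \eqref{two}. This proves the claim for $\varrho$, at $\theta$ or at $\theta'$. For $\alpha$, vary $p$ instead.

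(ii) Put $\widehat\varrho:=\varrho^*(Y,\widehat p_0(Y))$. On the event of Proposition \ref{pest} we have $\Delta\le C\kappa+\Xi_0$. Choose $C_1$ large and then $\kappa_0$ small, with $C_1\kappa_0\le1/4$. For $1\le M\le n^{1/4}/4$, Proposition \ref{rest} and Markov's inequality give
\begin{equation}\label{rtail}
\PP\big(N|\widehat\varrho-\varrho|>C_1\kappa+MN^{3/4}/n\big)\le C/M+Cn^{-1/4}.
\end{equation}
This is the first claim. It also shows that $\widehat N:=(1-\widehat\varrho+1/n)^{-1}$ lies in $[2N/3,2N]$ with probability tending to one.

Let $\widehat p:=\widehat p_i$, where $i$ is the largest integer with $4^i\le1\vee\big((\widehat N/8)\wedge(n\kappa)^{4/3}\big)$. On the last event, $4^i\le N$ and $4^i\asymp m_*:=1\vee(N\wedge(n\kappa)^{4/3})$. Thus $i$ belongs to a deterministic set of bounded size, and Proposition \ref{pest} yields
\[
\widehat p-p=O_\PP\big(\kappa m_*^{-1/2}+m_*^{1/4}/n\big)=O_\PP(r_1).
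\]
The third claim follows because $r_0\le r_1$.
\end{proof}

These bounds also give the separation rate for testing $\varrho=1$ against $1/2\le\varrho\le1-\delta_n$ when $K\le\kappa_0n^2$. If $\delta_n/(n^{-5/4}+Kn^{-3})\to\infty$, then by \eqref{rtail} the test rejecting for $\widehat\varrho<1-\delta_n/4$ is uniformly consistent. If this ratio tends to zero, then by \eqref{two} the sum of the two worst-case error probabilities of any test is at least $1-o(1)$.

\section{Bounds on the covariance structure}

We index sites also by their diagonal, writing $X_t(x):=X_{x,t-x}$. In these coordinates $T_n=\{1\le t\le2n,\ t-n\le x\le n\}$. For $u\in\Pi$ and $|\xi|\le\pi$ put
\[
b_{j,u}(h):=\binom jhu^h(1-u)^{j-h},\qquad\phi_u(\xi):=1-u+ue^{\mathrm i\xi}.
\]
The Fourier transform of $b_{j,u}$ is $\phi_u^j$, and $|\phi_u|^2=1-4u(1-u)\sin^2(\xi/2)$. For $0\le j\le2n$ we have
\begin{equation}\label{elem}
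1-\frac{\xi^2}4\le|\phi_u|^2\le e^{-c\xi^2},\quad
\big|\partial_u|\phi_u|^{2j}\big|\le Ce^{-cj\xi^2},\quad
e^{-2j/N}\le\varrho^j\le e^{2-j/N}.
\end{equation}

\begin{Lem}\label{binom}
Let $r\in\{0,1,2\}$. The $r$-th difference of $b_{j,u}$ has squared $\ell^2$-norm at most $C(j+1)^{-r-1/2}$, and $\|b_{j,u}\|_2^2\ge c(j+1)^{-1/2}$. For $m\ge1$ we have $\|\partial_u^rb_{m,u}\|_1\le Cm^{r/2}$, and the envelope
\[
\omega_m(h):=\sup_{u\in\Pi,\ |u-p|\le m^{-1/2}}\big(b_{m,u}(h)+m^{-1/2}|\partial_ub_{m,u}(h)|\big)
\]
satisfies $\|\omega_m\|_1\le C$.
\end{Lem}

\begin{proof}
The $\ell^2$-bounds follow from Parseval's identity and \eqref{elem}. Under $b_{m,u}$, the nonnegative functions $(\partial_u\log b_{m,u})^2$ and $-\partial_u^2\log b_{m,u}$ both have mean $m/(u(1-u))$. This gives the $\ell^1$-bounds. For $\omega_m$, bound each supremum by the value at $p$ plus the integral of the absolute derivative.
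\end{proof}

By \eqref{model}, $X_{t+j}-\varrho^jb_{j,p}*X_t$ is independent of $X_t$. Hence $X_t(\cdot)$ is stationary, with spectral density
\[
g_t(\xi)=\sum_{j=0}^{t-1}|\varrho\phi_p(\xi)|^{2j}\le\frac C{\xi^2+1/N}\qquad(t\le2n)
\]
with respect to $\mathrm d\xi/2\pi$. The cross-spectral density of $X_{t+j}$ and $X_t$ is $(\varrho\phi_p)^jg_t$. In particular, $\Var X_t(x)\le C\sqrt N$.

\begin{Lem}\label{sigma}
Let $\sigma_t^2(\varrho,p):=\Var X_t(x)$. For $n/2\le t\le n$,
\[
\sigma_t^2\asymp N^{1/2},\qquad\partial_\varrho\log\sigma_t\asymp N,\qquad|\partial_p\log\sigma_t|\le C.
\]
For $t,t'\le2n$,
\begin{equation}\label{covX}
\sum_h\Cov\big(X_{t'}(h),X_t(0)\big)^2\le CN^{3/2}e^{-|t-t'|/N}.
\end{equation}
\end{Lem}

\begin{proof}
Differentiate $\sigma_t^2=\sum_{j<t}\varrho^{2j}\|b_{j,p}\|_2^2$ term by term and use Lemma \ref{binom} and \eqref{elem}. The latter also gives $|\partial_p\|b_{j,p}\|_2^2|\le C(j+1)^{-1/2}$. By Parseval's identity, the sum in \eqref{covX} is at most $C\varrho^{2|t-t'|}\int(\xi^2+1/N)^{-2}\mathrm d\xi$.
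\end{proof}

For a positive integer $d$ define
\[
W_t(x):=d^{-1/2}\big(X_t(x+d)-2X_t(x)+X_t(x-d)\big).
\]

\begin{Lem}\label{W}
For $t,t'\le2n$ we have $\Var W_t(x)\le C$ and
\[
\sum_h\Cov\big(W_{t'}(h),W_t(0)\big)^2\le Cd,\qquad
\sum_{t'\le2n}\sum_h\Cov\big(W_{t'}(h),W_t(0)\big)^2\le Cd^3.
\]
If $d^2\le N\wedge t$, the spectral density of $W_t$ is at least $cd$ on $[1/(2d),1/d]$.
\end{Lem}

\begin{proof}
The spectral density is $16d^{-1}\sin^4(d\xi/2)g_t(\xi)\le Cd^{-1}(1\wedge|d\xi|^4)\xi^{-2}$, whose integral is bounded. The first sum is at most
\[
Cd^{-2}\int_{-\pi}^\pi e^{-c|t-t'|\xi^2}(1\wedge|d\xi|^8)\,\xi^{-4}\,\mathrm d\xi\le Cd.
\]
Summing over $t'$ replaces the exponential by $C\xi^{-2}$ and gives $Cd^3$. On the stated interval, $g_t\ge d^2|\varrho\phi_p|^{2d^2}\ge cd^2$ by \eqref{elem}.
\end{proof}

We estimate variances through the empirical characteristic function, as in Markatou, Horowitz and Lenth (1995), and covariances by polarization, as in Gnanadesikan and Kettenring (1972). Fix a constant $v_*$ exceeding four times all the variances of $W_t(x)$ and $n^{-1/4}X_t(x)$, $t\le2n$. Fix $\Lambda\in C^2[-1,1]$ with $\Lambda(y)=-2\log y$ for $y\ge e^{-v_*/2}$. For $0<\lambda\le1$ put
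\[
\mathcal V_\lambda(U_1,\dots,U_k):=\lambda^{-2}\Lambda\big(\ave_i\cos\lambda U_i\big).
\]
Changing one argument changes $\mathcal V_\lambda$ by at most $C/(k\lambda^2)$. For centred jointly normal $U,U'$ with covariance $\gamma$,
\begin{equation}\label{cos}
0\le\Cov(\cos U,\cos U')=e^{-(\Var U+\Var U')/2}(\cosh\gamma-1)\le\gamma^2/2.
\end{equation}

\begin{Lem}\label{ecf}
Let $U_1,\dots,U_k$ be centred and jointly normal, with common variance $v\le v_*$ and covariances $\gamma_{ij}$. Put $\tau^2:=\ave_{i,j}\gamma_{ij}^2$. Then
\begin{align}
\E\big|\mathcal V_1-v+2e^{v/2}\ave_i(\cos U_i-e^{-v/2})\big|&\le C\tau^2,\label{ecf1}\\
\E\big|\mathcal V_\lambda-\ave_iU_i^2\big|&\le C\lambda^2\tau.\label{ecf2}
\end{align}
\end{Lem}

\begin{proof}
Let $Z:=\ave_i\cos\lambda U_i-e^{-\lambda^2v/2}$. Then $\E Z^2\le\lambda^4\tau^2/2$ by \eqref{cos}, and Taylor's formula gives
\[
\mathcal V_\lambda=v-2\lambda^{-2}e^{\lambda^2v/2}Z+O(\lambda^{-2}Z^2).
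\]
This proves \eqref{ecf1}. Separating the second Hermite component, write
\[
Z=-\tfrac12\lambda^2e^{-\lambda^2v/2}\big(\ave_iU_i^2-v\big)+Z'.
\]
By orthogonality,
\[
\E Z'^2=e^{-\lambda^2v}\ave_{i,j}\big(\cosh(\lambda^2\gamma_{ij})-1-\lambda^4\gamma_{ij}^2/2\big)\le C\lambda^8\tau^2.
\]
Since $\tau\le v_*$, \eqref{ecf2} follows.
\end{proof}

\section{Proof of Proposition \ref{info}}\label{sec3}

Let $e_1,e_2$ be the unit vectors in the coordinates $(k,\ell)$. On $\mathbb R^{T_n}$ define $(E_ix)_z:=x_{z-e_i}$, with zero values on the diagonal $t=0$. Put
\[
S=S_p:=pE_1+qE_2,\qquad\nabla:=E_1-E_2,\qquad L:=I-\varrho S.
\]
These matrices commute, $S^{2n}=0$, and $LX=\varepsilon$. As $\det L=1$, the density of $X$ is a fixed multiple of $\exp(-\|Lx\|^2/2)$.

We treat both derivatives at once. Let $\nu=0$ and $D=S$ for $\partial=\partial_\varrho$, and let $\nu=1$ and $D=\varrho\nabla$ for $\partial=\partial_p$. Differentiating the density gives
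\begin{equation}\label{score}
\partial\,\E F(X)=\E\big(F(X)\langle\varepsilon,LV\rangle\big),\qquad
V:=DL^{-2}\varepsilon=\sum_{j\ge0}(j+1)\varrho^jDS^j\varepsilon.
\end{equation}

\medskip\noindent\emph{Decomposition into scales.}
Let $\zeta(u):=1\wedge(2-u)^+$. For $m=1,2,4,\dots$ put
\[
a_j^{(m)}:=(j+1)\Big(\zeta\Big(\frac{j+1}m\Big)-\zeta\Big(\frac{2(j+1)}m\Big)\Big),\qquad
V_m:=\sum_{j\ge0}a_j^{(m)}\varrho^jDS^j\varepsilon.
\]
Then $V=\sum_mV_m$, and $V_m=0$ for $m\ge4n$. The coefficients $a_j^{(m)}$ vanish unless $m/2<j+1<2m$, are at most $2m$, and satisfy $|a_j^{(m)}-a_{j-1}^{(m)}|\le C$. Applying $L$ to $V_m$ replaces them by these differences.

For a random array $U$ write $[U]:=\max_z(\E U_z^2)^{1/2}$. At a given site, different $j$ involve errors from different diagonals, so the terms are orthogonal. Lemma \ref{binom} gives $[\nabla^rDS^j\varepsilon]^2\le C(j+1)^{-r-\nu-1/2}$ for $r=0,1$. Together with \eqref{elem}, this yields
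\begin{equation}\label{Vm}
[LV_m]+m^{-1/2}[\nabla V_m]+m^{-1}[V_m]\le Cw_m,\qquad w_m:=m^{1/4-\nu/2}e^{-m/(2N)}.
\end{equation}

Call $U$ \emph{predictable} if each $U_z$ is a linear function of the values of $X$ on diagonals before that of $z$. In this case $LU$ is predictable as well, and $\E\langle\varepsilon,U\rangle^2=\sum_z\E U_z^2$. Because of the factor $D$, the array $V_m$ is predictable. Hence $s_m:=\langle\varepsilon,LV_m\rangle$ satisfies
\begin{equation}\label{global}
|\E(F(X)s_m)|\le(\E s_m^2)^{1/2}\le Cnw_m.
\end{equation}

\medskip\noindent\emph{Decomposition into cells.}
For $z=(k,\ell)$ put $t=k+\ell$ and $y=qk-p\ell$. Fix a nonnegative $C^2$ function $\chi$ supported in $(-1,1)$ with $\sum_{a\in\mathbb Z}\chi(\cdot-a)=1$. To each $(a,b)\in\mathbb Z^2$ attach the cell and the cut-off function
\[
B:=\Big\{z\in T_n:\Big|\frac tm-a\Big|\le2,\ \Big|\frac y{\sqrt m}-b\Big|\le2\Big\},\qquad
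\chi_B(z):=\chi\Big(\frac tm-a\Big)\chi\Big(\frac y{\sqrt m}-b\Big).
\]
Then $|B|\le25m^{3/2}$ and $\sum_B|B|\le25|T_n|\le Cn^2$. Both $\chi_BV_m$ and $L(\chi_BV_m)$ vanish outside $B$. Direct computation gives
\begin{align*}
L(\chi_BV_m)_z={}&\chi_B(z)(LV_m)_z+\varrho p\big(\chi_B(z)-\chi_B(z-e_1)\big)(\nabla V_m)_z\\
&+\varrho\big(\chi_B(z)-p\chi_B(z-e_1)-q\chi_B(z-e_2)\big)(E_2V_m)_z.
\end{align*}
The coefficient of $\nabla V_m$ is $O(m^{-1/2})$. The steps $-e_1$ and $-e_2$ change $y$ by $-q$ and $p$. So the first order terms in $y$ cancel in the last coefficient, which is therefore $O(m^{-1})$. By \eqref{Vm}, $[L(\chi_BV_m)]\le Cw_m$. Thus
\[
s_m=\sum_Bs_B,\qquad s_B:=\langle\varepsilon,L(\chi_BV_m)\rangle,\qquad(\E s_B^2)^{1/2}\le Cm^{3/4}w_m.
\]

Each $s_B$ is centred given the values of $X$ outside $B$. Indeed,
\[
s_B=\sum_{z\in B}(L^\top\varepsilon)_z\,\chi_B(z)(V_m)_z,\qquad\E\big(X(L^\top\varepsilon)^\top\big)=L^{-1}L=I.
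\]
The second identity shows that $(L^\top\varepsilon)_z$ is independent of $\{X_{z'}:z'\ne z\}$. For $z\in B$, these variables determine both $(V_m)_z$ and $X_{B^c}$. Hence $\E(s_B\mid X_{B^c})=0$.

Let $X^B$ be obtained from $X$ by drawing the values in $B$ afresh from their conditional law given $X_{B^c}$. Then $X^B$ has the law of $X$, and $\E(F(X^B)s_B)=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{local}
\begin{split}
|\E(F(X)s_B)|&=\big|\E\big((F(X)-F(X^B))s_B\big)\big|\\
&\le\frac{C|B|}K\,m^{3/4}w_m\,\PP\big(F(X)\ne F(X^B)\big)^{1/2}.
\end{split}
\end{equation}
Summation over $B$ gives $|\E(F(X)s_m)|\le Cm^{3/4}w_m/\kappa$.

\medskip\noindent\emph{Summation over scales.}
Combining the last bound with \eqref{score} and \eqref{global}, we obtain
\[
|\partial\,\E F(X)|\le C\sum_{m=1,2,4,\dots}m^{1/4-\nu/2}e^{-m/(2N)}\min\{n,\ m^{3/4}/\kappa\}.
\]
For $\nu=0$ this is at most $C\min\{nN^{1/4},N/\kappa\}\le C/r_0$. For $\nu=1$, the two entries of the minimum give the bounds $Cn$ and $CN^{1/2}/\kappa$. Using the second entry for $m\le(n\kappa)^{4/3}$ and the first for larger $m$ gives the bound $Cn^{2/3}\kappa^{-1/3}$. The smallest of the three is at most $C/r_1$.\qed

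\section{Proof of Proposition \ref{pest}}

Let $d=2^i$ and $m=d^2\le n/8$. Below, $(t,x)$ ranges over $R$, so all sites used lie in $T_n$. Define
\[
\gamma_j(h):=\ave_t\Cov\big(W_{t+j}(h),W_t(0)\big),\qquad j\in\{0,m\}.
\]
Then $\gamma_m=a_0*\gamma_0$, where $a_0:=\varrho^mb_{m,p}$.

\medskip\noindent\emph{Estimation of the covariances.}
For $0\le h\le m$ let $U_t^\pm(x):=W_{t+j}(x+h)\pm W_t(x)$ and
\[
\widehat\gamma_j(h;X):=\tfrac14\ave_t\big(\mathcal V_1(U_t^+(\cdot))-\mathcal V_1(U_t^-(\cdot))\big).
\]
Extend $\widehat\gamma_0$ to an even function of $h$. By Lemma \ref{W}, the remainder in \eqref{ecf1} has mean absolute value at most $Cd/n$ on each diagonal. By \eqref{cos} and Lemma \ref{W}, the average over $t$ of the linear terms in \eqref{ecf1} has variance at most $Cd^3/n^2$. Each site enters at most six of the variables $U_t^+(x)$, and likewise for $U^-$. Therefore
\begin{equation}\label{gam}
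\E|\widehat\gamma_j(h;X)-\gamma_j(h)|\le Cd^{3/2}/n,\qquad
|\widehat\gamma_j(h;Y)-\widehat\gamma_j(h;X)|\le C\kappa.
\end{equation}

\medskip\noindent\emph{Definition of the estimators.}
Put $J_0:=\Pi$. Given $J_i$, minimize
\[
Q(a):=\sum_{h,h'=0}^ma(h)a(h')\widehat\gamma_0(h-h';Y)-2\sum_{h=0}^ma(h)\widehat\gamma_m(h;Y)
\]
over $a=\vartheta b_{m,u}$ with $(\vartheta,u)\in[0,1]\times J_i$. Let $\widehat p_i$ be the smallest minimizing $u$, and put
\[
J_{i+1}:=\Pi\cap[\widehat p_i-2^{-i-2},\widehat p_i+2^{-i-2}].
\]
The length of $J_i$ is at most $1/d$.

\medskip\noindent\emph{Error at one scale.}
Suppose $m\le N$ and $p\in J_i$. For an admissible $a$ put
\[
f:=a-a_0,\qquad\delta:=|\vartheta-\varrho^m|+d|u-p|.
\]
Let $1/(2d)\le\xi\le1/d$. Since
\[
\partial_u\arg\phi_u(\xi)=\frac{\sin\xi}{|\phi_u(\xi)|^2}\in\Big[\frac{5\xi}6,\frac{4\xi}3\Big],
\]
the angle between $\phi_u(\xi)^m$ and $\phi_p(\xi)^m$ lies between $5d|u-p|/12$ and $4/3<\pi/2$. By \eqref{elem}, both moduli and $\varrho^m$ are at least $c$. Hence the Fourier transform $\mathcal Ff=\vartheta\phi_u^m-\varrho^m\phi_p^m$ satisfies $|\mathcal Ff(\xi)|\ge cd|u-p|$. Also, by Lemma \ref{binom},
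\[
c|\vartheta-\varrho^m|\le|\mathcal Ff(\xi)|+\|b_{m,u}-b_{m,p}\|_1\le|\mathcal Ff(\xi)|+Cd|u-p|.
\]
So $|\mathcal Ff(\xi)|\ge c\delta$, and the last statement of Lemma \ref{W} gives
\[
\sum_{h,h'}f(h)f(h')\gamma_0(h-h')\ge c\delta^2.
\]

As $\gamma_m=a_0*\gamma_0$, the left-hand side is the value of $Q(a)-Q(a_0)$ when each $\widehat\gamma_j$ is replaced by $\gamma_j$. Moreover, $|f|\le\delta\omega_m$ and $0\le a,a_0\le\omega_m$. Writing $\epsilon_j:=\widehat\gamma_j(\cdot\,;Y)-\gamma_j$, we conclude that
\[
Q(a)-Q(a_0)\ge c\delta^2-2\delta\Big(\sum_{h,h'}\omega_m(h)\omega_m(h')|\epsilon_0(h-h')|+\sum_h\omega_m(h)|\epsilon_m(h)|\Big).
\]
At a minimizer the left-hand side is nonpositive. By \eqref{gam} and $\|\omega_m\|_1\le C$,
\[
2^i|\widehat p_i-p|\le C_2\kappa+\Xi_i,\qquad\E\Xi_i\le C2^{3i/2}/n,
\]
where $\Xi_i$ is a constant multiple of the last bracket computed from $X$.

Finally, suppose $C_2\kappa\le1/8$. By Markov's inequality and a geometric sum, with probability at least $1-Cn^{-1/4}$ we have $\Xi_i\le1/8$ for all $4^i\le N\wedge(n/8)$. On this event $p\in J_i$ implies $p\in J_{i+1}$ for all such $i$. Induction from $p\in J_0$ completes the proof.\qed

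\section{Proof of Proposition \ref{rest}}

Let $f(y):=|y|\wedge1$ and $\mu:=\E f(Z)$, where $Z$ is standard normal. Define
\[
\Psi(r,u):=\ave_{(t,x)\in R}f\Big(\frac{Y_t(x)}{\sigma_t(r,u)}\Big),\qquad
\varrho^*(Y,u):=\sup\{r\in[1/2,1]:\Psi(r,u)\ge\mu\},
\]
with $\sup\emptyset:=1/2$. The function $\Psi$ is nonincreasing in $r$. For real $s$ put
\[
H(s):=\ave_{(t,x)\in R}f\big(e^sX_t(x)/\sigma_t(\varrho,p)\big).
\]
The mean of $H(s)$ equals $\mu$ at $s=0$ and has derivative at least $c$ for $|s|\le1$. Since $f$ is even and bounded by $1$, the Hermite expansion bounds the covariance of two terms of $H(s)$ by the squared correlation of the two values of $X$. Lemma \ref{sigma} therefore gives $\Var H(s)\le CN^{3/2}/n^2$.

Suppose $\varrho^*(Y,\widetilde p)>r:=\varrho+\eta/N$. Then $r<1$ and $\Psi(r,\widetilde p)\ge\mu$. The map $s\mapsto f(e^sy)$ is $1$-Lipschitz, so Lemma \ref{sigma} gives $\Psi(r,p)\ge\mu-C|\widetilde p-p|$. It also gives $\sigma_t(r,p)\ge e^{c_1\eta}\sigma_t(\varrho,p)$ for some $c_1\in(0,1]$. Replacing $Y$ by $X$, we obtain
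\[
H(-c_1\eta)\ge\mu-C\Delta,\qquad\text{whereas}\qquad\E H(-c_1\eta)\le\mu-c\eta.
\]
In the same way, $\varrho^*(Y,\widetilde p)<\varrho-\eta/N$ implies $H(c_1\eta)\le\mu+C\Delta$, whereas $\E H(c_1\eta)\ge\mu+c\eta$. Here we use that $N$ changes by at most a factor $2$ between $\varrho-\eta/N$ and $\varrho$. Chebyshev's inequality finishes the proof.\qed

\section{Proof of Theorem \ref{law}}

\noindent\textbf{Necessity.}
Suppose that (b) holds and that $K=K_n\ge a\,n^{7/4}$ along a subsequence, with $a>0$. Fix $p$, and let $\PP_h$ correspond to $\varrho=1-hn^{-5/4}$, $0\le h\le1$. Take $A:=\{\check\varrho_n\le1\}$, and let $F$ and $Y$ be as in the proof of Theorem \ref{main}(i).

Apply (b) to $X$ and to $Y$. Both $\PP_h(X\in A)$ and $\PP_h(\dH(X,A)\le K)$ then tend to $\Phi(h/\sqrt{\psi_p})$, where $\Phi$ is the standard normal distribution function. Thus
\begin{equation}\label{shell}
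\E_hF(X)\to\Phi(h/\sqrt{\psi_p}),\qquad\pi_n(h):=\PP_h\big(0<\dH(X,A)\le K\big)\to0.
\end{equation}

For large $n$ in the subsequence, every cell of Section \ref{sec3} with $m<4n$ has $|B|\le Cn^{3/2}\le K/2$. By \eqref{F}, if $F(X)\ne F(X^B)$, then $X$ or $X^B$ has distance from $A$ in $(0,K]$. This has probability at most $2\pi_n(h)$. Summing \eqref{local} over $B$ and $m$, with $\nu=0$, gives
\[
|\partial_h\E_hF(X)|\le Cn^{-5/4}\,\frac{n^3}K\,\pi_n(h)^{1/2}\le\frac Ca\,\pi_n(h)^{1/2}.
\]
By dominated convergence, $\E_1F(X)-\E_0F(X)\to0$. This contradicts \eqref{shell}.

\medskip\noindent\textbf{Sufficiency.}
Increasing $K_n$ if necessary, assume $n^{7/4}/\log n\le K_n=o(n^{7/4})$. Put
\[
\lambda:=(K_n/n^{7/4})^{1/4}\to0,\qquad m:=\lceil\lambda n\rceil,
\]
\[
M_1(u):=\|S_u^mX\|^2,\qquad M_2(u):=\langle X,S_u^mX\rangle.
\]
The ratio $M_2(p)/M_1(p)$ is the LSE of $\varrho^m$ at lag $m$. We find its limit law, then replace $p$ by $\widehat p$, and finally make the sums robust.

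\medskip\noindent\emph{Step 1.}
Let $G:=L^{-1}$, and let $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms. Then $\|S\|\le1$ and $\|G\|\le2n$. Since $\|b_{j,p}\|_2^2\sim(4\pi pqj)^{-1/2}$ and $\varrho^{2n}\to1$,
\[
\|G\|_F^2=\sum_{t=1}^{2n}(2n-t+1)\sum_{j<t}\varrho^{2j}\|b_{j,p}\|_2^2\sim n^{5/2}/\psi_p.
\]
For $i\le m$, the matrix $G-\varrho^iS^iG=\sum_{j<i}\varrho^jS^j$ has squared Frobenius norm at most $Cn^2\sqrt m$. So $\|S^iG-G\|_F=o(n^{5/4})$ uniformly in $i\le m$. Since $S^i$ is a contraction, also
\[
\|(S^i)^\top G-G\|_F^2\le2\langle G,G-S^iG\rangle_F=o(n^{5/2}).
\]

Now $M_2(p)-\varrho^mM_1(p)=m\,\varepsilon^\top H\varepsilon$, where
\[
H:=\frac1m\sum_{i<m}\varrho^i(S^i)^\top S^mG.
\]
The preceding bounds give $\|H-G\|_F=o(n^{5/4})$ and $\|H\|\le2n$. If the sites are ordered by diagonals, $H$ is strictly triangular. So $\varepsilon^\top H\varepsilon$ has mean zero and variance $\|H\|_F^2$. Diagonalizing $H+H^\top$ and applying Lyapunov's theorem yields the first limit in
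\begin{equation}\label{clean}
\frac{M_2(p)-\varrho^mM_1(p)}{mn^{5/4}}\distr\mathcal N(0,1/\psi_p),\qquad
\frac{M_1(p)}{n^{5/2}}\stackrel{\PP}{\longrightarrow}\frac1{\psi_p}.
\end{equation}
The second holds because $M_1(p)$ has mean $\|S^mG\|_F^2$ and variance at most $2\|G\|^2\|G\|_F^2=O(n^{9/2})$.

\medskip\noindent\emph{Step 2.}
Theorem \ref{main}(ii) gives $\widehat p-p=O_\PP(n^{-3/4})$. By Lemma \ref{binom}, $\|\partial_u^rS_u^m\|\le Cm^{r/2}$ for $r\le2$. Hence, for $j=1,2$,
\[
\sup_{u\in\Pi}|M_j''(u)|\le Cm\|X\|^2=O_\PP(n^{7/2}),\qquad
\Var M_j'(p)\le Cm\|G\|^2\|G\|_F^2=O(n^{11/2}).
\]
A site on the diagonal $t>m$ contributes $\int\partial_u|\phi_u|^{2m}g_{t-m}\,\mathrm d\xi/2\pi$ to $\E M_1'(u)$. This is $O(\sqrt n)$ by \eqref{elem}. As $X_t-\varrho^mb_{m,p}*X_{t-m}$ is independent of $X_{t-m}$, we also have $\E M_2'(p)=\varrho^m\E M_1'(p)/2$. Thus $M_j'(p)=O_\PP(n^{11/4})$, and Taylor's formula gives
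\begin{equation}\label{plug}
M_j(\widehat p)-M_j(p)=O_\PP(n^2).
\end{equation}

\medskip\noindent\emph{Step 3.}
Both $M_1(u)$ and $M_2(u)$ are averages, with weights $b_{m,u}(h)b_{m,u}(h')$ and $b_{m,u}(h')$ respectively, of sums
\[
\sum_{t=m+1}^{2n}\ \sum_{x=t-n}^nX_{t-s}(x-h)X_{t-m}(x-h')=\frac{\sqrt n}4\sum_t\sum_x\big(U_t^+(x)^2-U_t^-(x)^2\big).
\]
Here $U_t^\pm(x):=n^{-1/4}(X_{t-s}(x-h)\pm X_{t-m}(x-h'))$, with $s=m$ for $M_1$ and $s=h=0$ for $M_2$. Let $n_t:=2n-t+1$. Define $\widehat M_j(u)$ by replacing each $\sum_xU_t^\pm(x)^2$ by $n_t\mathcal V_\lambda(U_t^\pm(\cdot))$, computed from $Y$.

By \eqref{covX}, Lemma \ref{ecf} applies on the diagonal $t$ with $\tau^2\le C\sqrt n/n_t$. For clean data, \eqref{ecf2} shows that the replacement changes each displayed sum by a variable of mean absolute value at most
\[
C\sqrt n\sum_t\lambda^2n^{1/4}n_t^{1/2}\le C\lambda^2n^{9/4}.
\]
Passing from $X$ to $Y$ changes it further by at most $C\sqrt nK_n/\lambda^2=C\lambda^2n^{9/4}$. With probability tending to one, $|\widehat p-p|\le m^{-1/2}$, and then $b_{m,\widehat p}\le\omega_m$. Since $\omega_m$ is deterministic and $\|\omega_m\|_1\le C$,
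\begin{equation}\label{rob}
\widehat M_j(\widehat p)-M_j(\widehat p)=O_\PP(\lambda^2n^{9/4}).
\end{equation}

The errors \eqref{plug} and \eqref{rob} are both $o_\PP(mn^{5/4})$. By \eqref{clean}, the ratio $\check\vartheta:=\widehat M_2(\widehat p)/\widehat M_1(\widehat p)$, set to $1$ if the denominator vanishes, satisfies
\[
n^{5/4}(\check\vartheta-\varrho^m)/m\distr\mathcal N(0,\psi_p).
\]
Both $\check\vartheta$ and $\varrho^m$ tend to $1$. The mean value theorem now gives (b) for $\check\varrho_n:=|\check\vartheta|^{1/m}$.\qed

\section{Proof of Theorem \ref{random}}

Here $n/2\le N\le n$. With probability tending to one, $|\mathcal O|\le\kappa_0n^2$. So Theorem \ref{main}(ii), with $K=\lfloor\kappa_0n^2\rfloor$, gives $\widehat p(Y)-p=O_\PP(n^{-1/2})$.

We clean the data by local medians, choosing the window in the manner of Lepskii (1990). For $z=(t,x)\in R$ and integers $1\le w\le n/4$, let $I_w$ be the closed interval of radius $w$ around the median of $\{Y_t(x+h):|h|\le w\}$. Take the smallest $w$ for which $\bigcap_{w'\ge w}I_{w'}$ is nonempty, and let $\widetilde Y_z$ be the midpoint of this intersection. If $X_z\in I_{w'}$ for all $w'\ge w$, then $|\widetilde Y_z-X_z|\le2w$.

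The event $X_z\notin I_w$ requires that more than $w$ of the $2w+1$ sites lie in $\mathcal O$, or that $|X_t(x+h)-X_t(x)|>w$ for some $|h|\le w$. The bound $g_t\le C\xi^{-2}$ gives $\Var(X_t(x+h)-X_t(x))\le C|h|$. By Hoeffding's inequality and the normal tail bound, $\PP(X_z\notin I_w)\le Ce^{-cw}$. Consequently,
\[
\PP(|\widetilde Y_z-X_z|>2w)\le Ce^{-cw},\qquad1\le w\le n/4,
\]
and so $\E\big(1\wedge N^{-1/4}|\widetilde Y_z-X_z|\big)\le Cn^{-1/4}$.

For the pair $(\widetilde Y,\widehat p(Y))$ we thus have $\Delta=O_\PP(n^{-1/4})$. Proposition \ref{rest}, with $\eta$ a large multiple of $n^{-1/4}$, proves the theorem for $\widetilde\varrho:=\varrho^*(\widetilde Y,\widehat p(Y))$.\qed

\end{document}
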